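# Sharp bounds for 2-monotone outer approximations of coherent lower probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montes, Miranda and Vicig showed that minimizing the Baroni–Vicig distance by linear programming gives undominated 2-monotone outer approximations of a coherent lower probability on $n$ points. We determine how much information these approximations retain in the worst case. If the original model has mean imprecision $z/\sqrt n$, every optimal solution has mean imprecision at most $1-e^{-C(z+z^2)}$, where $C$ is a universal constant. For $n\ge2$ this bound is optimal up to the value of $C$. It follows that the worst-case value of the linear program is $2^{n-1}\big(1-\Theta(\sqrt{\ln n/n})\big)$. For the largest error over all events, we determine the corresponding rate, for large $n$, up to a factor of order $\ln\ln n$. Finally, we show that for every $n\ge4$ the set of undominated outer approximations need not be convex, nor even a union of fewer than $3^{2^{n-4}}$ convex sets.

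**Keywords:** Coherent lower probabilities, 2-monotonicity, outer approximations, imprecision, Bernoulli processes.

## 1 Introduction

A coherent lower probability [13] describes partial knowledge of a probability measure by giving a tight lower bound for each event. Such models are much easier to use when they are 2-monotone: lower expectations are then Choquet integrals, and the extreme points of the credal set can be read from permutations [11]. This suggests replacing a coherent model by a 2-monotone one that makes no stronger commitment, called an *outer approximation*.

Bronevich and Augustin [4] characterized the outer approximations that are *undominated*, meaning that no other one is more precise. Montes, Miranda and Vicig [9] proposed minimizing the distance of Baroni and Vicig [2]. Their main result [9, Proposition 1] is that every solution of the resulting linear program is undominated. They later studied approximations by belief functions [10] and the choice among undominated approximations [7].

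An undominated approximation may still be almost vacuous. Quantifying the loss of information is one of the problems left open in [9], along with the convexity and the enumeration of the set of undominated approximations.

The closest quantitative result we know concerns upper probabilities. Following Goemans et al. [6], Balcan et al. [1, Claim 1] approximate any maximum of non-negative additive set functions by a submodular function within a factor $\sqrt n$. This gives an outer approximation whose error on each event is at most $1-1/\sqrt n$. The multiplicative guarantee is empty, however, on events of upper probability at least $1/\sqrt n$, and it says nothing useful about the value of the linear program.

Our main result strengthens [9, Proposition 1] by bounding the imprecision of every optimal solution in terms of that of the original model. The bound is sharp, up to a universal constant in the exponent, at every level of imprecision. The proof combines a construction of 2-monotone capacities with the theorem of Bednorz and Latała [3] on Bernoulli processes.

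Section 2 fixes the notation. Section 3 states the bound, and Section 4 shows that it is sharp and deduces the worst-case value of the linear program. Section 5 considers smaller classes of approximations and improves the bound $1-1/\sqrt n$ for large $n$. Section 6 answers the convexity question in the negative, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminary concepts

Let $\mathcal X$ be a set with $n$ elements. We identify a probability measure with its mass vector $p\in\mathbb R^{\mathcal X}$, and write $p(A)=\sum_{x\in A}p_x$ and $a^+=\max\{a,0\}$.

A function $\underline P:\mathcal P(\mathcal X)\to[0,1]$ is a *coherent lower probability* if it is the lower envelope of its *credal set*
$$\mathcal M(\underline P)=\{p \text{ probability}\mid p(A)\ge \underline P(A)\ \ \forall A\subseteq\mathcal X\}.$$
Its conjugate upper probability is $\overline P(A)=1-\underline P(A^c)$.

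Let $\mathcal G$ be the class of non-negative, monotone set functions $G$ such that
$$G(A\cup B)+G(A\cap B)\ge G(A)+G(B)\qquad\forall A,B\subseteq\mathcal X. \tag{1}$$
As is well known, it suffices to check (1) when $|A\setminus B|=|B\setminus A|=1$, that is, to check that all second differences of $G$ are non-negative. The members of $\mathcal G$ with $G(\emptyset)=0$ and $G(\mathcal X)=1$ are the *2-monotone lower probabilities*. They are coherent [11].

Unless stated otherwise, an *outer approximation* of $\underline P$ is a 2-monotone lower probability $\underline Q\le\underline P$. It is *undominated* if no other outer approximation lies above it. The linear program of [9] is
$$\min\Big\{d(\underline P,\underline Q):=\sum_{A\subseteq\mathcal X}\big(\underline P(A)-\underline Q(A)\big)\ \Big|\ \underline Q\text{ outer approximation of }\underline P\Big\}. \tag{LP}$$

**Definition 1.** The *mean* of a set function $G$ is $\mu(G)=2^{-n}\sum_{A}G(A)$. The *mean imprecision* of a coherent lower probability is
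$$\iota(\underline P)=\mu(\overline P-\underline P)=1-2\mu(\underline P)=2\mu(\overline P)-1.$$

Precise models have $\iota=0$, and the vacuous model has $\iota=1-2^{1-n}$. Since
$$d(\underline P,\underline Q)=2^{n-1}\big(\iota(\underline Q)-\iota(\underline P)\big), \tag{2}$$
solving (LP) amounts to minimizing $\iota(\underline Q)$, or to maximizing $\mu(\underline Q)$.

For a non-empty bounded set $T\subseteq\mathbb R^{\mathcal X}$, let $b(T)=E\sup_{p\in T}\sum_x\sigma_xp_x$, where the $\sigma_x$ are independent uniform signs. Considering the random event $\{x\mid\sigma_x=1\}$, we see that
$$\iota(\underline P)=b(\mathcal M(\underline P)). \tag{3}$$
This identity makes the following result available. Here dist denotes Euclidean distance.

**Theorem 1** (Bednorz and Latała [3], Talagrand [12]). *There is a universal constant $L\ge1$ with the following property. For every non-empty bounded $T\subseteq\mathbb R^{\mathcal X}$ there are non-empty sets $N_s\subseteq\mathbb R^{\mathcal X}$, $s\ge 0$, with $|N_s|\le2^{2^s}$, such that each $p\in T$ admits a vector $t$ with*
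$$\|p-t\|_1\le Lb(T),\qquad \sum_{s\ge0}2^{s/2}\operatorname{dist}(t,N_s)\le Lb(T).$$
*Moreover, $\|p-q\|_2\le4b(T)$ for all $p,q\in T$.*

This form follows from the decomposition $T\subseteq T_1+T_2$ of [3, Theorem 1.1]: apply the majorizing measure theorem [3, Eq. (1)] to $T_2$, and take one point from each cell of the resulting partitions. The last assertion is [3, Lemma 2.1].

## 3 Accuracy of the approximations by linear programming

Our main result is the following.

**Theorem 2.** *There is a universal constant $C$ such that, for every coherent lower probability $\underline P$ on $n$ points, every optimal solution $\underline Q$ of (LP) satisfies*
$$1-\iota(\underline Q)\ \ge\ \exp\big(-C(z+z^2)\big),\qquad\text{where } z=\sqrt n\,\iota(\underline P).$$

The bound does not depend on the number of extreme points of the credal set. For small $z$ it follows by enclosing the credal set in a total variation neighbourhood, a familiar 2-monotone model [8]. That approach already fails for moderate $z$, because the credal set may then contain measures with disjoint supports. We use the following family instead.

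**Proposition 3.** *Let $\alpha>0$, and let $w:\mathcal P(\mathcal X)\to[0,\infty)$ satisfy $w(F)\ge w(F')$ whenever $F\subseteq F'$. Then*
$$G_{\alpha,w}(A)=(1+\alpha)^{-|A^c|}\Big(1-\sum_{F\subseteq A^c}\alpha^{|F|}w(F)\Big)^+$$
*belongs to $\mathcal G$ and is bounded by $1$.*

The second factor can be made to vanish on the events of small lower probability, and the first factor restores 2-monotonicity. For Theorem 2 we choose $w$ so that $G_{\alpha,w}(A)>0$ forces $A$ to contain nearly half of certain level sets of the vectors in $N_s$. We then show that every such event has lower probability at least $1/40$.

## 4 Extremal cases

Theorem 2 cannot be improved, except for the value of $C$.

**Theorem 4.** *Let $n\ge2$, $b\in[0,1]$ and $z=\sqrt n\,b$. There is a coherent lower probability $\underline P$ on $n$ points with $\iota(\underline P)\le b$, all of whose outer approximations $\underline Q$ satisfy*
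$$1-\iota(\underline Q)\le\exp\big(-(z+z^2)/544\big).$$

The two theorems locate a threshold at imprecision $1/\sqrt n$. Consider the largest mean imprecision of a solution of (LP), over all models on $n$ points with $\iota(\underline P)\le b_n\le1$. It tends to $0$ if and only if $\sqrt n\,b_n\to0$, and it tends to $1$ if and only if $\sqrt n\,b_n\to\infty$. Thus a model can be almost precise on average while all its outer approximations are almost vacuous on average.

We also obtain the worst-case value of the linear program.

**Corollary 5.** *Let $2^{n-1}D_n$ be the supremum of the optimal value of (LP) over all coherent lower probabilities on $n$ points. There is a universal constant $c>0$ such that, for all $n\ge2$,*
$$c\sqrt{\frac{\ln n}{n}}\ \le\ 1-D_n\ \le\ 19\sqrt{\frac{\ln n}{n}}.$$

## 5 Comparison with other approaches

### 5.1 Belief functions and probability intervals

Theorem 2 fails if the approximation is required to be a belief function, as in [10], or a probability interval, as in [9, Section 4].

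**Example 1.** For $n\ge2$, let $\underline P(A)=(|A|/n-1/\sqrt n)^+$ for $A\ne\mathcal X$, and $\underline P(\mathcal X)=1$. This model is coherent and has $z\le2$.

A belief function below $\underline P$ has no focal set with at most $\sqrt n$ elements, so its mean is at most $2^{-\sqrt n}$. A coherent probability interval below $\underline P$ has lower bounds $0$ and upper bounds at least $1/\sqrt n$. By [9, Eq. (11)], its lower probability vanishes whenever $|A^c|\ge\sqrt n$. In both classes the mean imprecision of the best approximation tends to $1$, although $z$ stays bounded. ♦

### 5.2 The total variation distance

Another distance considered in [9, Section 5.2] is
$$d_1(\underline P,\underline Q)=\max_{A}|\underline P(A)-\underline Q(A)|.$$
Let $\Delta_n$ be the supremum, over all coherent $\underline P$ on $n$ points, of the least $d_1$-distance from $\underline P$ to an outer approximation.

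By [1, Claim 1], there is a non-negative additive $v$ with $\sqrt v\le\overline P\le\sqrt{nv}$. The conjugate of $\min\{1,\sqrt{nv}\}$ is then an outer approximation, which shows that $1-\Delta_n\ge1/\sqrt n$. Proposition 3 improves this by an unbounded factor.

**Theorem 6.** *For all sufficiently large $n$,*
$$\frac{1}{16\ln\ln n}\sqrt{\frac{\ln n}{n}}\ \le\ 1-\Delta_n\ \le\ 2\sqrt{\frac{\ln n}{n}}.$$

## 6 The set of undominated outer approximations

Let $\mathcal U(\underline P)$ be the set of undominated outer approximations of $\underline P$. For $n\le3$ every coherent lower probability is 2-monotone, so $\mathcal U(\underline P)=\{\underline P\}$. Whether $\mathcal U(\underline P)$ is always convex is stated as an open problem in [9, Sections 2 and 3]. A model used there for a different purpose turns out to be a counterexample.

**Example 2.** Let $|Y|=4$, and let $\underline P_0$ take the values $0,\,0.1,\,0.4,\,0.6,\,1$ on the subsets of $Y$ with $0,1,2,3,4$ elements. It is coherent [9, Example 2].

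A function $R$ that differs from $\underline P_0$ only on pairs is an outer approximation exactly when two conditions hold: its values on pairs lie in $[0.2,0.4]$, and its values on any two pairs sharing one element add up to at most $0.7$.

There are three partitions of $Y$ into two pairs. For $i=1,2,3$, let $R_i$ equal $0.4$ on the pairs of the $i$-th partition and $0.3$ on the other four. Each of these four meets a pair of value $0.4$, so $R_i$ is undominated. Let $R_*$ equal $0.35$ on all pairs. For $i\neq j$, the midpoint $(R_i+R_j)/2$ equals $0.35$ on four pairs and $0.3$ on two, so it is dominated by $R_*$. ♦

The failure of convexity can be doubly exponential in $n$.

**Theorem 7.** *Let $n\ge4$. For every coherent $\underline P$ on $n$ points, $\mathcal U(\underline P)$ is a union of at most $n^{2^{n+1}}$ convex sets. For some coherent $\underline P$ on $n$ points, the feasible region of (LP) has $3^{2^{n-4}}$ undominated vertices such that the midpoint of any two is dominated. For this $\underline P$, the set $\mathcal U(\underline P)$ is not a union of fewer than $3^{2^{n-4}}$ convex sets.*

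It is shown in [9, Example 3] that the linear programs of that paper miss some undominated approximations. By Theorem 7, a description of $\mathcal U(\underline P)$ as a union of solution sets of convex programs may need doubly exponentially many programs.

## 7 Conclusions

The worst-case information retained by the solutions of (LP) is governed by the single parameter $\sqrt n\,\iota(\underline P)$, and Theorems 2 and 4 determine it up to a constant in the exponent. Two questions remain. Our constant $C$ is large, and it depends on the constant in Theorem 1; a direct proof might give a value useful for small spaces. Also, for the distance $d_1$ we have not been able to remove the factor $\ln\ln n$ from Theorem 6.

## Appendix: Proofs

**Lemma 8.** *If $G\in\mathcal G$ and $G\le\underline P$, then some outer approximation of $\underline P$ lies above $G$. In particular, every optimal solution $\underline Q$ of (LP) satisfies $\mu(\underline Q)\ge\mu(G)$.*

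*Proof.* We have $G(\emptyset)=0$. Raising $G(\mathcal X)$ to $1$ preserves monotonicity, inequality (1) and the bound $G\le\underline P$. □

**Proof of Proposition 3.** Put $\theta=(1+\alpha)^{-1}$, so that $\alpha\theta=1-\theta$. Define
$$Z(B)=\sum_{F\subseteq B}\alpha^{|F|}w(F),\qquad h(B)=\theta^{|B|}(1-Z(B)).$$
Then $G_{\alpha,w}(A)=h^+(A^c)$. The function $h^+$ is a product of two non-increasing functions with values in $[0,1]$. Hence $G_{\alpha,w}$ is monotone and takes values in $[0,1]$.

It remains to show that, for distinct $x,y\notin B$,
$$h^+(B)+h^+(B\cup\{x,y\})\ge h^+(B\cup\{x\})+h^+(B\cup\{y\}). \tag{4}$$
If a term on the right vanishes, (4) holds because $h^+$ is non-negative and non-increasing. Otherwise $h$ is positive at $B$, $B\cup\{x\}$ and $B\cup\{y\}$.

Let $Z_x$, $Z_y$ and $Z_{xy}$ be obtained from $Z(B)$ by replacing $w(F)$ with $w(F\cup\{x\})$, $w(F\cup\{y\})$ and $w(F\cup\{x,y\})$, respectively. Then
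$$Z(B\cup\{x\})=Z(B)+\alpha Z_x,\qquad Z(B\cup\{x,y\})=Z(B)+\alpha Z_x+\alpha Z_y+\alpha^2Z_{xy},$$
and similarly for $B\cup\{y\}$. Therefore
$$h(B)-h(B\cup\{x\})-h(B\cup\{y\})+h(B\cup\{x,y\})=\theta^{|B|}(1-\theta)^2\big(1-Z(B)+Z_x+Z_y-Z_{xy}\big).$$
This is non-negative, since $Z(B)<1$, $Z_y\ge0$ and $Z_{xy}\le Z_x$. As $h^+\ge h$, inequality (4) follows. □

**Proof of Theorem 2.** Write $\mathcal M=\mathcal M(\underline P)$ and $b=\iota(\underline P)$. By (3), Theorem 1 applies to $\mathcal M$ with $b(\mathcal M)=b$. We shall use twice the standard fact that $(v-a)^+\in\mathcal G$ for a non-negative additive $v$ and a constant $a$.

Suppose first that $z\le1/8$, and fix $q\in\mathcal M$. For every $p\in\mathcal M$ and every event $A$,
$$|p(A)-q(A)|\le\tfrac12\|p-q\|_1\le\tfrac12\sqrt n\cdot4b=2z.$$
Lemma 8, applied to $(q-2z)^+$, gives $1-\iota(\underline Q)=2\mu(\underline Q)\ge1-4z\ge e^{-8z}$.

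From now on let $z>1/8$. It suffices to prove
$$\mu(\underline Q)\ge\tfrac1{80}\exp(-2\cdot10^6L^2z^2), \tag{5}$$
because $1/40\ge e^{-8z\ln40}$. If $Lb>1/200$, then $n<4\cdot10^4L^2z^2$, and (5) follows from $\mu(\underline Q)\ge2^{-n}$. We therefore assume $Lb\le1/200$ and set
$$\rho=(2000Lb)^2,\qquad\tau=\rho/1000.$$

*Step 1: large masses.* Suppose that some $q\in\mathcal M$ has $\sum_x\min\{q_x,3\tau\}<1/2$. The set $H=\{x\mid q_x>3\tau\}$ then satisfies $q(H)>1/2$ and $|H|\le1/(3\tau)$. For every $p\in\mathcal M$, the Cauchy–Schwarz inequality gives
$$\sum_{x\in H}|p_x-q_x|\le\frac{4b}{\sqrt{3\tau}}\le\frac18.$$
Hence $G(A)=(q(A\cap H)-1/8)^+$ lies below $\underline P$. Its mean is at least $1/8$, so (5) holds by Lemma 8. We may thus assume that
$$\sum_x\min\{p_x,3\tau\}\ge\tfrac12\qquad\forall p\in\mathcal M. \tag{6}$$

*Step 2: the approximation.* For $j\ge0$, let $\tau_j=2^{-j}\tau$. To each triple $(s,u,j)$, with $s,j\ge0$ and $u\in N_s$, associate a set and a weight:
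$$S(u,j)=\{x\mid u_x\ge\tau_j\},\qquad\pi_{s,j}=2^{-(2^s+s+j+3)}.$$
Let $\pi(S)$ be the total weight of the triples whose set is $S$. Since $|N_s|\le2^{2^s}$, we have $\sum_S\pi(S)\le1/2$. Note also that $\ln(1/\pi_{s,j})\le3\cdot2^s+j$.

Put $\theta=e^{-\rho}$. Apply Proposition 3 with $\alpha=e^\rho-1$ and $w(F)=\sum_{S\supseteq F}\pi(S)\theta^{|S|/2}$. By the binomial theorem, the resulting member of $\mathcal G$ is
$$G(A)=\theta^{|A^c|}\Big(1-\sum_S\pi(S)\,e^{\rho(|S|/2-|S\cap A|)}\Big)^+=\Big(\theta^{|A^c|}-\sum_S\pi(S)\,\theta^{|S|/2}\,\theta^{|A^c\setminus S|}\Big)^+.$$
Let $\eta=(1+\theta)/2$, so that $\eta\ge\sqrt\theta$. Dropping the positive part and averaging over $A$, we obtain
$$\mu(G)\ge\eta^n-\sum_S\pi(S)\,\theta^{|S|/2}\eta^{n-|S|}\ge\tfrac12\eta^n\ge\tfrac12e^{-\rho n/2}. \tag{7}$$

We claim that $G(A)>0$ implies $\underline P(A)\ge1/40$. Given the claim, $G/40\le\underline P$, and (5) follows from (7) and Lemma 8.

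To prove the claim, fix $A$ with $G(A)>0$ and $p\in\mathcal M$. In the first expression for $G(A)$, each term of the sum is less than $1$. Hence, for all $s,j\ge0$ and $u\in N_s$,
$$|S(u,j)\cap A|\ge\frac{|S(u,j)|}{2}-\frac{3\cdot2^s+j}{\rho}. \tag{8}$$

*Step 3: one set for each level.* Let $t$ be the vector that Theorem 1 associates with $p$, and put $\delta_s=\operatorname{dist}(t,N_s)$. For each $j$, let $s(j)$ be the least $s$ such that
$$\rho\,\delta_s^2\le2^s\tau_j^2.$$
It exists because $(\delta_s)$ is bounded.

If $s(j)=s\ge1$, minimality gives $\tau_j<\sqrt\rho\,2^{-(s-1)/2}\delta_{s-1}$. The sum of all the $\tau_j$ below this bound is at most twice the bound. The indices with $s(j)=0$ contribute at most $\sum_j\tau_j=2\tau$. Consequently
$$W:=\sum_j\tau_j2^{s(j)}\le2\tau+4\sqrt\rho\sum_{s\ge1}2^{(s-1)/2}\delta_{s-1}\le2\tau+4\sqrt\rho\,Lb. \tag{9}$$

Let $u^j$ be a point of $N_{s(j)}$ closest to $t$, and define
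$$S_j=S(u^j,j),\qquad E_j=\{x\mid|t_x-u^j_x|>\tau_j/2\}.$$
Then $|E_j|\le4\delta_{s(j)}^2/\tau_j^2\le4\cdot2^{s(j)}/\rho$, so that $\sum_j\tau_j|E_j|\le4W/\rho$. For $x\notin E_j$,
$$t_x\ge\tfrac32\tau_j\ \Longrightarrow\ x\in S_j\ \Longrightarrow\ t_x\ge\tfrac12\tau_j. \tag{10}$$

*Step 4: summing over the levels.* For every $a\ge0$,
$$\min\{a,2\tau\}\le\sum_{j:\,\tau_j\le a}\tau_j\le2a.$$
Combining this with (10), first for $a=2t_x^+$ and then for $a=2t_x^+/3$, gives
$$\sum_j\tau_j|S_j\cap A|\le4\sum_{x\in A}t_x^++\frac{4W}\rho,\qquad\sum_j\tau_j|S_j|\ge\frac23\sum_x\min\{t_x^+,3\tau\}-\frac{4W}\rho.$$
On the other hand, (8) and $\sum_jj\tau_j=2\tau$ give
$$\sum_j\tau_j|S_j\cap A|\ge\frac12\sum_j\tau_j|S_j|-\frac{3W+2\tau}{\rho}.$$
These three inequalities yield
$$4\sum_{x\in A}t_x^+\ge\frac13\sum_x\min\{t_x^+,3\tau\}-\frac{9W+2\tau}\rho.$$
Finally, we use $\|p-t\|_1\le Lb$, (6) and (9):
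$$4p(A)\ge\frac16-\frac{13}3Lb-\frac{20\tau}\rho-\frac{36Lb}{\sqrt\rho}\ge\frac16-\frac{13}{600}-\frac1{50}-\frac{9}{500}>\frac1{10}.$$
Since $p\in\mathcal M$ was arbitrary, this proves the claim. □

The next lemma is a form of the sampling inequality of Feige, Mirrokni and Vondrák [5].

**Lemma 9.** *If $X_1,\dots,X_m$ is a partition of $\mathcal X$ and $G\in\mathcal G$, then*
$$\mu(G)\le2^{-m}\sum_{I\subseteq\{1,\dots,m\}}G\Big(\bigcup_{i\in I}X_i\Big).$$

*Proof.* For $B\subseteq X_i$ and $D\subseteq X_i^c$, inequality (1) gives
$$G(D\cup B)+G(D\cup(X_i\setminus B))\le G(D)+G(D\cup X_i).$$
So the expectation of $G$ does not decrease when a uniformly random subset of $X_i$ is replaced by a fair choice between $\emptyset$ and $X_i$. Apply this to each block in turn. □

**Proof of Theorem 4.** For a block $X_i$, let $U_i$ be the uniform probability on $X_i$. If $A$ is a uniformly random event, the variables $V_i=2U_i(A)-1$ of disjoint blocks are independent, with mean $0$ and variance $1/|X_i|$.

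*Case $z<16$.* Split $\mathcal X$ into two blocks of size at least $n/3$, and put $s=\min\{1,z/2\}$. Let $\underline P$ be the lower envelope of the two measures $\frac{1\pm s}2U_1+\frac{1\mp s}2U_2$. Then
$$\iota(\underline P)=\tfrac s2E|V_1-V_2|\le\tfrac s2\sqrt{6/n}\le b.$$
Both blocks have lower probability $(1-s)/2$. By Lemma 9, every outer approximation satisfies
$$1-\iota(\underline Q)=2\mu(\underline Q)\le1-s/2\le e^{-s/2}.$$
If $z\le2$, then $s/2=z/4\ge(z+z^2)/12$. If $2<z<16$, then $s/2=1/2\ge(z+z^2)/544$.

*Case $z\ge16$.* Let $k=\lfloor z^2/32\rfloor$, so that $k\ge\max\{8,z^2/64\}$ and $4k\le n$. Split $\mathcal X$ into $4k$ blocks of size at least $n/(8k)$. Let $\underline P$ be the lower envelope of the measures $\frac1k\sum_{i\in I}U_i$ with $|I|=k$. By the Cauchy–Schwarz and Jensen inequalities,
$$\iota(\underline P)=E\max_{|I|=k}\frac1k\sum_{i\in I}V_i\le\Big(\frac1k\sum_{i=1}^{4k}EV_i^2\Big)^{1/2}\le\sqrt{\frac{32k}n}\le b.$$
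Moreover, $\underline P$ vanishes on every union of at most $3k$ blocks. Lemma 9 and Hoeffding's inequality give
$$2\mu(\underline Q)\le2e^{-k/2}\le e^{-k/4}\le e^{-z^2/256}\le e^{-(z+z^2)/544}.\qquad\square$$

**Proof of Corollary 5.** Put $r=\sqrt{\ln n/n}$. By (2), $1-D_n$ is the infimum of $\iota(\underline P)+(1-\iota(\underline Q))$, where $\underline Q$ solves (LP) for $\underline P$.

Let $z=\sqrt n\,\iota(\underline P)$. If $z^2\ge\ln n/(6C)$, then $\iota(\underline P)\ge r/\sqrt{6C}$. Otherwise, Theorem 2 and $z\le(1+z^2)/2$ give
$$1-\iota(\underline Q)\ge e^{-C/2}n^{-1/4}\ge e^{-C/2}r.$$
This proves the lower bound.

The upper bound is trivial if $17r>1$. Otherwise, Theorem 4 with $b=17r$ gives $1-D_n\le17r+n^{-289/544}\le19r$. □

**Proof of Theorem 6.** *Upper bound.* Let $k=\lfloor\sqrt{n/\ln n}\rfloor$. Split $\mathcal X$ into $m=\lfloor n/k\rfloor$ blocks $X_i$ with sizes between $k$ and $2k$. Let $\underline P=\min_iU_i$, and let $\underline Q$ be an outer approximation.

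If $A\supseteq X_i$, then $\underline Q(A\setminus X_i)=0$. Removing the elements of $X_i$ one at a time and using (1), we obtain
$$\underline Q(A)\le\sum_{x\in X_i}\big(\underline Q(A)-\underline Q(A\setminus\{x\})\big).$$
So some $x\in X_i$ satisfies $\underline Q(A\setminus\{x\})\le(1-\frac1{2k})\underline Q(A)$. Starting from $\mathcal X$, remove one such element from each block in turn. The final event $A$ has $\underline P(A)\ge1-1/k$ and $\underline Q(A)\le e^{-m/(2k)}\le\sqrt{e/n}$. Thus $1-\Delta_n\le1/k+\sqrt{e/n}$, which is at most $2\sqrt{\ln n/n}$ for large $n$.

*Lower bound.* Let $\underline P$ be coherent, with credal set $\mathcal M$. Put
$$\varepsilon=\frac1{16\ln\ln n}\sqrt{\frac{\ln n}n},\qquad\lambda=\frac{\ln n}4,\qquad\alpha=\frac\lambda{2n\varepsilon}.$$
For large $n$ we have $\alpha\le1\le\lambda$.

We first use the classical device of maximizing the product of the masses, which plays the role of the John ellipsoid in [1, 6]. Let $X_0=\{x\mid\overline P(\{x\})>0\}$, and let $q$ maximize $\prod_{x\in X_0}q_x$ over $\mathcal M$. By convexity of $\mathcal M$, the maximum is positive. Optimality gives $\sum_{x\in X_0}p_x/q_x\le n$ for all $p\in\mathcal M$. Hence the set $Y=\{x\mid q_x\ge1/(2n)\}$ satisfies
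$$p(Y)\ge\tfrac12\quad\forall p\in\mathcal M,\qquad|B|\le2n\overline P(B)\quad\forall B\subseteq Y. \tag{11}$$

For $i\ge0$, let $\mathcal F_i$ be the family of sets $F$ for which some $p\in\mathcal M$ has $p_x>\varepsilon2^{-i-1}$ for all $x\in F$. This family is closed under taking subsets. Define
$$a_i=\min\{2^{i+1}\ln(1+\lambda),\lambda\},\qquad w(F)=\sum_{i:\,F\in\mathcal F_i}2^{-i-2}e^{-a_i},$$
and let $Z(B)=\sum_{F\subseteq B}\alpha^{|F|}w(F)$. With $H=\{x\mid\overline P(\{x\})>\varepsilon\}$, set
$$G(A)=\begin{cases}\frac14G_{\alpha,w}(A\cup Y^c)&\text{if }H\subseteq A,\\0&\text{otherwise.}\end{cases}$$
This function is non-negative and monotone. Inequality (1) follows from Proposition 3 when both events contain $H$, and from monotonicity otherwise. So $G\in\mathcal G$.

We check that $G\le\underline P$. Suppose that $G(A)>0$, and put $B=Y\setminus A$. Then $B\cap H=\emptyset$ and $Z(B)<1$. Given $p\in\mathcal M$, let $n_i$ be the number of $x\in B$ with $p_x>\varepsilon2^{-i-1}$. Every set of such elements belongs to $\mathcal F_i$, so
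$$2^{-i-2}e^{-a_i}(1+\alpha)^{n_i}\le Z(B)<1.$$
Since $\ln(1+\alpha)\ge\alpha/2$, this gives $n_i\le2(i+2+a_i)/\alpha$. As $p_x\le\varepsilon$ on $B$,
$$p(B)\le\sum_{i\ge0}\varepsilon2^{-i}n_i\le\frac{2\varepsilon}\alpha\Big(8+2(1+\log_2\lambda)\ln(1+\lambda)\Big).$$
Here we bounded $a_i$ by the first term of its definition when $2^i\le\lambda$, and by the second otherwise. For large $n$ the expression in parentheses is at most $4(\ln\ln n)^2$, while $2\varepsilon/\alpha=1/(16(\ln\ln n)^2)$. Hence $p(B)\le1/4$, and (11) gives $p(A)\ge1/4\ge G(A)$.

Now suppose that $\underline P(A)\ge1-\varepsilon$, and again put $B=Y\setminus A$. Then $H\subseteq A$ and $\overline P(B)\le\varepsilon$, so $\alpha|B|\le\lambda$ by (11). Every $F\in\mathcal F_i$ contained in $B$ has at most $2^{i+1}$ elements. Therefore
$$\sum_{F\subseteq B,\ F\in\mathcal F_i}\alpha^{|F|}\le\sum_{j=0}^{2^{i+1}}\frac{\lambda^j}{j!}\le\min\{(1+\lambda)^{2^{i+1}},e^\lambda\}=e^{a_i}.$$
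It follows that $Z(B)\le1/2$, and so $G(A)\ge e^{-\lambda}/8=n^{-1/4}/8\ge\varepsilon$ for large $n$.

On all other events $\underline P<1-\varepsilon$. Thus $\underline P-G\le1-\varepsilon$ everywhere, and Lemma 8 completes the proof. □

**Proof of Theorem 7.** The outer approximations form a polytope in $\mathbb R^{2^n}$. It is defined by two equalities and $2^{n-2}\binom n2+n+2^n-2\le n^22^{n-2}$ inequalities.

As is standard in multiobjective linear programming, $\mathcal U(\underline P)$ is a union of faces. Indeed, let $\underline Q$ lie in the relative interior of a face containing $\underline Q'$, and write $\underline Q=\beta\underline Q'+(1-\beta)\underline Q''$, with $\beta\in(0,1)$ and $\underline Q''$ feasible. If $\underline Q'+v$ is feasible for some non-zero $v\ge0$, then so is $\underline Q+\beta v$. Hence $\underline Q'$ is undominated whenever $\underline Q$ is.

Each non-empty face is determined by at most $2^n$ tight inequalities. The number of such faces is therefore at most
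$$\sum_{i\le2^n}\binom{n^22^{n-2}}{i}\le(en^2/4)^{2^n}\le n^{2^{n+1}}.$$

For the second assertion, fix $Y\subseteq\mathcal X$ with $|Y|=4$, and use the notation of Example 2. Let
$$\varphi(A)=\binom{|A|}2-\binom{|A\cap Y|}2,\qquad N=\varphi(\mathcal X)+1,\qquad\underline P(A)=\frac{\varphi(A)+\underline P_0(A\cap Y)}N.$$
The second difference of $\varphi$ in the directions $x,y$ equals $0$ if $x,y\in Y$, and $1$ otherwise. Thus $\varphi\in\mathcal G$, and $\underline P$ is coherent, being a convex combination of coherent lower probabilities.

For each map $\kappa:\mathcal P(\mathcal X\setminus Y)\to\{1,2,3,*\}$, define
$$\underline Q_\kappa(A)=\frac{\varphi(A)+R_{\kappa(A\setminus Y)}(A\cap Y)}N.$$
For $x,y\in Y$, the second differences of $N\underline Q_\kappa$ are those of one of $R_1,R_2,R_3,R_*$, so they are non-negative. In all other directions they are at least $1-4\cdot0.05>0$, because $|R_i-R_*|\le0.05$ and $R_*(A\cap Y)$ contributes nothing. Hence $\underline Q_\kappa$ satisfies (1). It is normalized and non-negative, and therefore monotone. It also lies below $\underline P$, so it is an outer approximation.

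There are $3^{2^{n-4}}$ maps $\kappa$ with values in $\{1,2,3\}$. Fix one of them. We claim that any outer approximation $\underline Q$ that agrees with $\underline P$ wherever $\underline Q_\kappa$ does satisfies $\underline Q\le\underline Q_\kappa$.

The only events to check are those of the form $D\cup\{x,y\}$, where $D\subseteq\mathcal X\setminus Y$ and $\{x,y\}\subseteq Y$ is not a pair of the partition $\kappa(D)$. Let $\{x,x'\}$ be a pair of that partition. By (1),
$$\underline Q(D\cup\{x,y\})\le\underline P(D\cup\{x,x',y\})+\underline P(D\cup\{x\})-\underline P(D\cup\{x,x'\})=\underline Q_\kappa(D\cup\{x,y\}),$$
where the equality uses $0.6+0.1-0.4=0.3$. This proves the claim.

The claim applies to every outer approximation above $\underline Q_\kappa$, so $\underline Q_\kappa$ is undominated. It also applies to any two outer approximations whose midpoint is $\underline Q_\kappa$, so $\underline Q_\kappa$ is a vertex.

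Finally, let $\kappa\ne\kappa'$ take values in $\{1,2,3\}$. Let $\kappa''$ equal their common value where they agree, and $*$ elsewhere. By Example 2, $\underline Q_{\kappa''}$ lies above $(\underline Q_\kappa+\underline Q_{\kappa'})/2$ and differs from it. Hence no convex subset of $\mathcal U(\underline P)$ contains two of these vertices. □
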